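# Aggregating Time Partitions in Real Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentation aggregation asks for a partition of a timeline into intervals that disagrees as little as possible with $m$ given partitions. We study the problem when time actually passes: the inputs announce their boundaries as they occur, and each boundary of the aggregate must be declared on the spot. We show that the best competitive ratio of a deterministic algorithm is exactly $(1+z)/(1-z)=2.6414\ldots$, where $z\in(0,1)$ solves $\ln z=z^2-1$. The optimal algorithm spends constant time per announced boundary. We also give a randomized algorithm with ratio $15/8$, which beats the factor 2 obtained by copying a random input.

## 1. INTRODUCTION

Mielikäinen, Terzi and Tsaparas [9] introduced the *segmentation aggregation* problem. Two segmentations *disagree* on a pair of time points if exactly one of them separates the pair. Given $m$ segmentations, the goal is to find a segmentation with the fewest disagreements in total. They solve this problem exactly by dynamic programming, and they apply it to sensors that report to a central server.

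Their algorithms, including the greedy ones, start only when the timeline is complete. A server that has to act on a change cannot wait that long. This raises a question: *how much is lost if every boundary must be declared at the moment it occurs?*

The obvious rules lose an unbounded factor. As an example, take $m=2n+1$ inputs on the unit interval. Suppose $n$ of them never report a boundary, $n$ report one at time $\delta^2$, and the last reports one at time $\delta$. A server that waits for a majority declares a boundary at $\delta$, and so does a server that copies the last input. For small $\delta$ this costs about $2n\delta$, whereas a boundary at $\delta^2$ costs about $\delta$.

Our results are the following.

- We give a deterministic online algorithm whose cost is at most $c=2.6414\ldots$ times the offline optimum, for every $m$ (Theorem 1).
- We prove that no deterministic online algorithm achieves a smaller constant (Theorem 3).
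- We give a randomized algorithm with ratio $15/8$ (Theorem 2) and a randomized lower bound of $4/3$ (Theorem 4). These two bounds do not match.

Section 2 lists some applications. Section 3 defines the problem and recasts it as tracking a moving median. Section 4 contains the algorithms and Section 5 the lower bounds. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2. APPLICATION DOMAINS

**Ensembles of change detectors:** Several detectors watch one stream, and a declared change triggers an action such as restarting a model. The action cannot be backdated.

**Closing batches:** A log is cut into batches that are sealed when they end, and its consumers have different views of where the cuts belong.

**Private monitoring:** In the protocol of [9], the parties reveal their boundaries and keep their data. Our algorithm runs this protocol continuously and stores only the latest boundary of each party.

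## 3. THE ONLINE AGGREGATION PROBLEM

### 3.1 Problem definition

A segmentation of $(0,1]$ is a finite set of boundaries containing 0 and 1. The disagreement distance $D_A(P,Q)$ of [9] is the area of the set of pairs $x<t$ separated by exactly one of $P$ and $Q$. For inputs $S_1,\dots,S_m$, the cost of a segmentation $A$ is $C(A)=\sum_iD_A(A,S_i)$, and OPT denotes the minimum cost. Input $i$ *reports* at time $t\in(0,1)$ if $t\in S_i$.

**PROBLEM 1 (ONLINE SEGMENTATION AGGREGATION).** *Produce a segmentation $A$ of small cost such that, for every $t$, the set $A\cap[0,t]$ depends only on the sets $S_i\cap[0,t]$.*

An algorithm is *$\rho$-competitive* if $C(A)\le\rho\cdot\mathrm{OPT}$ for all $m$ and all inputs. For a randomized algorithm, the inputs are fixed in advance and we take the expected cost.

Let $z=0.4507637\ldots$ be the unique root of $\ln z=z^2-1$ in $(0,1)$. Throughout the paper,
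$$k=\frac1{1-z}\approx1.820710,\qquad h=k-1=kz,\qquad c=k+h=k(1+z)\approx2.641420 .$$
Thus $c+1=2k$ and $c-1=2h$.

### 3.2 Disagreements as a tracking error

Let $\ell_P(t)$ be the last boundary of $P$ in $[0,t]$.

**LEMMA 1.** $D_A(P,Q)=\int_0^1|\ell_P(t)-\ell_Q(t)|\,dt$.

PROOF. Up to a null set, $P$ separates $x<t$ exactly when $x<\ell_P(t)$. So $P$ and $Q$ disagree on $(x,t)$ exactly when $x$ lies between $\ell_P(t)$ and $\ell_Q(t)$. □

Write $\ell_i=\ell_{S_i}$, $f_t(y)=\frac1m\sum_i|y-\ell_i(t)|$ and $f_t^*=\min_yf_t(y)$. Then
$$C(A)=m\int_0^1f_t(\ell_A(t))\,dt,\qquad \mathrm{OPT}\ge m\int_0^1f_t^*\,dt. \tag{1}$$
It therefore suffices to keep $\ell_A(t)$ an approximate median of the points $\ell_i(t)$. The difficulty is that $\ell_A$ can only jump to the present time.

## 4. AGGREGATION ALGORITHMS

### 4.1 The FRONTIER algorithm

The algorithm keeps its own last boundary $a$, initially 0. At each time $t$ at which some input reports, it sets $x_i=\max\{\ell_i(t),a\}$. It declares a boundary at $t$ if and only if
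$$\sum_i(t-x_i)\le c\,\min_y\sum_i|y-x_i|. \tag{2}$$

Count each input twice, so that the number of points is even. The test then needs only the sums of $x_i-a$ over the upper half and over the lower half of the points. Keep the points in a move-to-front list, with the upper half marked and a pointer to the middle. A report updates both sums with $O(1)$ operations, and a declared boundary resets them to zero.

Two things must be proved. While the test keeps failing, the old boundary must remain good. When the test succeeds, the new boundary must remain good in comparison with all earlier points, whatever is reported later. The first claim is the harder one, and we begin with the potentials used to prove it.

### 4.2 A family of potentials

All functions in this subsection vanish on negative arguments, and derivatives are right derivatives. Define $K$, $\psi$ and $\varphi_0$ as follows.

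| | $0\le u<1$ | $1\le u<2$ | $u\ge2$ |
|---|---|---|---|
| $K(u)$ | $k$ | $-h$ | $0$ |
| $\psi(u)$ | $1-ku$ | $-h(2-u)$ | $0$ |
| $\varphi_0(u)$ | $-hu$ | $-h+k(u-1)$ | $1$ |

On $[0,\infty)$ the function $\psi$ is $k$-Lipschitz and $\psi'=-K$. With $*$ denoting convolution, let $g$ be the solution of the Volterra equation
$$g=-\varphi_0'+K*g. \tag{3}$$
Equation 3 says that the derivative of $\varphi_0+\psi*g$ is zero, so $\varphi_0+\psi*g=0$. For $r,u\ge0$ put
$$\varphi_r(u)=\varphi_0(u+r)+\int_0^rg(v)\,\psi(u+r-v)\,dv .$$
Then $\varphi_r(0)=0$, and
$$\varphi_{r+\varepsilon}(u)=\varphi_r(u+\varepsilon)+\int_0^\varepsilon g(r+v)\,\psi(u+\varepsilon-v)\,dv. \tag{4}$$

**LEMMA 2.**

1. *$0<g<6$ on $[0,\infty)$.*
2. *$c\,g(v)\ge h\,g(v-1)$ for all $v$.*
3. *$g\le3.37$ on $[1,2)$, $\int_0^1g<2.34$ and $\int_1^{1.8}g>2.45$. The mean of $g$ is at least $2.33$ on every subinterval of $[0,1.8]$ whose right end is at least 1.*

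PROOF. By (3), $g(0)=h$, and $g$ jumps by $-c$ at 1 and by $k$ at 2. It is continuous elsewhere on $(0,\infty)$. Between integers, $g'(r)=kg(r)-cg(r-1)+hg(r-2)$. Hence, for $0\le v<1$,
$$g(v)=he^{kv},\qquad g(1+v)=e^{kv}(B_1-chv),$$
$$g(2+v)=e^{kv}\left(B_2+(h^2-cB_1)v+\tfrac12c^2hv^2\right),$$
where $B_1=he^k-c\approx2.42748$ and $B_2=e^k(B_1-ch)+k\approx3.42433$. These formulas give the following rounded values.

- On $[0,1)$, $g$ increases from $0.821$ to $5.069$ and has mean $2.333$.
- On $[1,2)$, $g$ rises from $2.427$ to $3.365$ and then falls to $1.604$. Also $g(1.8)=2.975$ and $\int_1^{1.8}g=2.453$.
- On $[2,3]$, $g$ stays between $2.85$ and $3.46$.

This proves part 3.

To control $g$ beyond 3, put $\gamma=2/(c-2)\approx3.1181$ and $\eta=g-\gamma$ on $[0,\infty)$. We have $\int K=1$ and $\int\psi=1-c/2=-1/\gamma$. Therefore $\eta=K*\eta$ and $\psi*\eta=0$ on $[2,\infty)$.

The choice of $z$ gives one more identity. Let $\lambda=-\ln z=1-z^2$, and let $\chi(s)=\int_s^\infty K(v)z^{v-s}dv$ for $s\ge0$. Then $\chi(0)=(1-z)(k-hz)/\lambda=1$ and $\chi'=\lambda\chi-K$. Integrating the last equation gives $\int\chi=0$. By (3), the function $I=\chi*g$ satisfies $I'=\lambda I-\varphi_0'$. So for $r\ge2$,
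$$z^rI(r)=-\int_0^2z^v\varphi_0'(v)\,dv=\frac{(1-z)(h-kz)}\lambda=0 .$$
Thus $\chi*\eta=0$ on $[2,\infty)$.

Combining the three identities, for $r\ge3$ we have $\eta(r)=\int_0^3R(s)\eta(r-s)\,ds$, where
$$R(s)=K(s)+5\psi(s)-6\chi(s)-1.3\,\psi(s-1)+2\chi(s-1).$$
For $0\le v<1$ we have $\chi(v)=\frac k\lambda+(1-\frac k\lambda)z^{-v}$ and $\chi(1+v)=-\frac h\lambda(1-z^{1-v})$. Substituting gives the following, again with rounded values.

| $s$ | $R(s)$ | shape | integral |
|---|---|---|---|
| $v$ | $-6.8892-9.1035v+7.7100z^{-v}$ | convex, minimum $0.042$ | $0.349$ |
| $1+v$ | $4.5257+6.4705v-5.3557z^{-v}$ | concave, maximum $-0.215$ | $-0.429$ |
| $2+v$ | $-0.9931-1.0669v+0.9286z^{-v}$ | convex, from $-0.064$ to exactly $0$ | $-0.107$ |

Each piece has constant sign, so $\int_0^2|R|<0.78$ and $\int_2^3|R|<0.11$. We know that $|\eta|<2.3$ on $[0,1)$ and $|\eta|<1.6$ on $[1,3]$. At a first point $r>3$ with $|\eta(r)|=1.6$, we would get $|\eta(r)|\le0.78\cdot1.6+0.11\cdot2.3<1.6$, a contradiction. Hence $1.51<g<4.72$ on $[1,\infty)$, which gives part 1.

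Part 2 is trivial for $v<1$. For $1\le v<2$ it follows from the explicit formulas, since $c(B_1-ch)>0.68>h^2$. For $v\ge2$ it follows from $1.51c>4.72h$. □

For most $r$, the function $\varphi_r$ first decreases and then increases. The next lemma controls the exceptions.

**LEMMA 3.** *Suppose that $\varphi_r'(s_1)>0>\varphi_r'(s_2)$ for some $0\le s_1<s_2$. Then $\varphi_r'\ge-k$ on $[s_1,\infty)$, $\varphi_r'\ge0$ on $[0.7,\infty)$, and $\varphi_r'(s)\ge c(1.7-s)$ for $s\ge1$.*

PROOF. For $s\ge2$ we have $\varphi'_r(s)=0$. For $1\le s<2$,
$$\varphi_r'(s)=\varphi_0'(r+s)+h\int_{r+s-2}^rg\ \ge\ h\int_{r+s-2}^rg\ \ge\ 0. \tag{5}$$
For $0\le s<1$,
$$\varphi_r'(s)=\varphi_0'(r+s)-k\int_{r+s-1}^rg+h\int_{r+s-2}^{r+s-1}g. \tag{6}$$
By Lemma 2(2), the sum of the two integral terms in (6) is nondecreasing in $s$. So $\varphi_r'$ is nondecreasing on $[0,1)$, except for a drop of size $k$ at $s_0=2-r$ when $1<r<2$. This gives the first claim.

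The hypothesis forces $1<r<2$ and $\varphi_r'(s_0-)>0>\varphi_r'(s_0)$. Now $\varphi_r'(s_0)=h\int_0^1g-k\int_1^rg$, and we apply Lemma 2(3). If $r\le1.3$, then $\varphi'_r(s_0)\ge2.33h-0.3\cdot3.37k>0$. If $r\ge1.8$, then $\varphi'_r(s_0-)\le k+2.34h-2.45k<0$. Hence $1.3<r<1.8$.

For $0.7\le s<1$, Equation 6 now gives $\varphi_r'(s)\ge2.33h-0.3\cdot3.37k>0$. For $1\le s<2$, Equation 5 gives $\varphi_r'(s)\ge2.33h(2-s)\ge c(1.7-s)$. □

### 4.3 Waiting is safe

We model the period between two declared boundaries by moving tokens.

**DEFINITION 1.** *A* run *starts with $2n$ tokens at 0, each of mass $1/n$, and makes finitely many* moves. *A move takes one token at a position $p$ and transfers its mass gradually to a* target *$t>p$. The targets are nondecreasing, and the last move may be stopped early. A* state *is the mass distribution $\mu$ at any instant.*

For a state $\mu$, let $q(x)=\mu((x,\infty))$ and $F(y)=\int|x-y|\,d\mu(x)$. Put
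$$X=\int_0^\infty\min\{q,1\}\,dx,\qquad Y=\int_0^\infty(q-1)^+dx .$$
These are the first moments of the upper and the lower unit of mass. If $t$ is the current target, then $F(0)=X+Y$, $\min F=X-Y$ and $F(t)=2t-X-Y$.

A run is *admissible* if $F(t)\ge c\min F$ in every state of every move, where $t$ is the target of that move. Equivalently,
$$\int_0^t\psi(q(x))\,dx=t-kX+hY\ge0. \tag{7}$$

**LEMMA 4.** *Every state of an admissible run satisfies $Y\le zX$, that is, $F(0)\le c\min F$. Moreover, with $t$ the current target,*
$$t\ge(1+z)X\ge X+Y, \tag{8}$$
$$y\ge(1+z)\int_0^y\min\{1,\,q(x)-q(y)\}\,dx\qquad\text{for all }y\ge0. \tag{9}$$

PROOF. We first derive (8) and (9) from the main claim. Inequality 8 follows from $Y\le zX$ and (7), since $k-hz=1+z$. For $y\ge t$, (9) follows from (8).

For $y<t$, consider the state after the last move with target at most $y$. (If there is no such move, the integral in (9) is zero.) All the mass that is now in $[0,y]$ was then already at its present position. So the value of $X$ in that state was at least the integral in (9), and (8) for that state gives (9). Note that for $y<t$ this argument uses only moves that precede the current one.

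Now suppose that some admissible run ends with $Y>zX$, and choose one with the fewest moves. By minimality, (9) holds for $y<t$ throughout this run.

*Step 1: no move starts far above the median.* Consider a move from $p$, and let $b$ be the $(n+1)$-st largest token position just before it. We claim that
$$p\le(1+z)b. \tag{10}$$
Suppose not. Then $b$ is a median throughout the move, and $X$ grows while $Y$ is unchanged. So this is not the last move. Since $p>0$, an earlier move brought the token to $p$ from some $p'<p$. Delete that earlier move, and let the present move start from $p'$. The final state does not change.

Each altered state arises from an old state by lowering some mass from $p$ to $p'$. That old state has a median $\beta\le b$, because mass only moves to the right. With $t$ its target, its admissibility says that $\int w\,d\mu\ge0$, where $w(x)=t-x-c|x-\beta|$. The function $w$ is concave, and
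$$w(0)-w(p)=(c+1)\big(p-(1+z)\beta\big)\ge0 .$$
Hence $w(p')\ge w(p)$, and the altered state satisfies $F(t)\ge cF(\beta)\ge c\min F$. The shorter run is therefore admissible, contradicting minimality.

*Step 2: a potential that does not grow.* Define
$$\Phi_r(\mu)=\int_0^\infty\varphi_r(q(x))\,dx,\qquad V(\mu)=\sup_{r\ge0}\Phi_r(\mu).$$
Initially $V=0$, and always $\Phi_0=k(Y-zX)$. We show that transferring mass $\varepsilon$ within a move increases $V$ by at most $O(\varepsilon^2)$, uniformly over the run. Subdividing the moves and letting $\varepsilon\to0$ then gives $V\le0$ at the end, which is the desired contradiction.

Let the transfer go from $p$ to $t$ and turn $\mu$ into $\mu'$. Below, $q$ refers to $\mu$. Fix $r$, and put $d(s)=\varphi_r(s+\varepsilon)-\varphi_r(s)$ and $u=q(p)+\varepsilon$. Then
$$\Phi_r(\mu')=\Phi_r(\mu)+\int_p^td(q(x))\,dx .$$
We have $q(x)+\varepsilon\le u$ for $x\ge p$, and $q(x)\ge u$ for $x<p$. If $\varphi_r'\le0$ on $[0,u]$, then $\Phi_r(\mu')\le\Phi_r(\mu)\le V(\mu)$. Otherwise, Step 3 will show that
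$$\int_0^pd(q(x))\,dx\ge-ct\varepsilon^2. \tag{11}$$
Adding this integral and applying (4), we obtain
$$\begin{aligned}\Phi_r(\mu')&\le\int_0^t\varphi_r(q(x)+\varepsilon)\,dx+ct\varepsilon^2\\&=\Phi_{r+\varepsilon}(\mu)-\int_0^\varepsilon g(r+v)\int_0^t\psi(q(x)+\varepsilon-v)\,dx\,dv+ct\varepsilon^2 .\end{aligned}$$
The inner integral is at least $-kt\varepsilon$, by (7) and the Lipschitz bound on $\psi$. Since $0<g<6$, we get $\Phi_r(\mu')\le V(\mu)+(6k+c)t\varepsilon^2$, as required.

*Step 3: proof of (11).* Here $\varphi_r'$ is positive somewhere in $[0,u]$. If $\varphi_r'\ge0$ on $[u,\infty)$, then (11) is immediate. Otherwise Lemma 3 applies, and $u<0.7$.

Let $b$ be as in Step 1, so that $q>1$ on $[0,b)$. Let $y=\min\{x\ge0:q(x)\le0.7\}$, so that $b\le y\le p<t$. Lemma 3 gives
$$d(q(x))\ge\begin{cases}c\varepsilon\,(1.7-q(x))^+-c\varepsilon^2,&0\le x<b,\\0,&b\le x<y,\\-k\varepsilon,&y\le x<p.\end{cases}$$
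Since $\min\{1,q-0.7\}=1-(1.7-q)^+$, Inequality 9 yields $(1+z)\int_0^y(1.7-q)^+\ge zy$. The integrand is at most 1 on $[b,y)$. Using (10), we get
$$(1+z)\int_0^b(1.7-q)^+\ \ge\ zy-(1+z)(y-b)\ =\ (1+z)b-y\ \ge\ p-y .$$
Multiplying by $k$ gives $c\int_0^b(1.7-q)^+\ge k(p-y)$. This proves (11). □

### 4.4 The competitive ratio

For $b<t$, let $T_{b,t}$ be the tent function that equals 1 at $b$, vanishes outside $J=[b-(t-b)/z,\ t]$, and is linear on the two parts of $J$. Comparing linear pieces shows that for all $x$,
$$|x-t|-c|x-b|\le(t-b)\big((c+1)T_{b,t}(x)-c\big), \tag{12}$$
with equality on $J$. Note also that $c/(c+1)=(1+z)/2$.

A *phase* of FRONTIER begins at 0 or at a declared boundary $a$, and lasts until the next declared boundary. Represent input $i$ by two tokens at $x_i-a$, and process simultaneous reports in any order. The reports of a phase then form a run.

**LEMMA 5.** *At any time $t<1$, let $a=\ell_A(t)$. The run formed by the reports in $(a,t]$ is admissible. Moreover, for every $b\in[0,a)$,*
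$$\frac1m\sum_iT_{b,a}(\ell_i(t))\le\frac{1+z}2. \tag{13}$$

PROOF. Fix a phase and move the origin to its beginning. Consider a report time $t$, and assume inductively that the run so far is admissible. When the moves with target $t$ begin, (7) is strict, because $t$ is positive and exceeds all earlier targets. If (7) stays strict during these moves, then test (2) fails and the run remains admissible.

Otherwise, stop at the first state $\mu$ with equality in (7). The run up to $\mu$ is admissible, and $F(t)=c\min F$. We claim that
$$\int T_{b,t}\,d\mu\le1+z\qquad\text{for all }0\le b<t. \tag{14}$$
If $b\le t/(1+z)$, then $J\supseteq[0,t]$. In this case (14) follows from $F(t)\le cF(b)$ and the equality in (12). If $b>t/(1+z)$, then $T_{b,t}(x)\le x/b$ for $x\ge0$. By (8), the integral is then at most $(X+Y)/b\le t/b<1+z$.

The remaining moves with target $t$ carry mass to a zero of $T_{b,t}$, so they preserve (14). By (12), after these moves $F(t)\le cF(b)$ for all $b\in[0,t]$. Hence test (2) succeeds and the phase ends. This proves the first assertion, and it shows that (14) holds whenever a boundary is declared.

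It remains to replace the clipped points $x_i=\max\{\ell_i,0\}$ by the points $\ell_i$, and to allow $b$ to precede the phase. For $b\ge0$ we have $T_{b,t}(\ell_i)\le T_{b,t}(x_i)$. For $b<0$ we have $T_{b,t}(\ell_i)\le T_{0,t}(x_i)$. So (13) holds at the moment a boundary is declared. Later reports move points beyond that boundary, where the tent vanishes, so (13) persists. □

**THEOREM 1.** FRONTIER *satisfies $f_t(\ell_A(t))\le cf_t^*$ at every time $t<1$. In particular, it is $c$-competitive.*

PROOF. Let $a=\ell_A(t)$ and let $b\ge0$ be a median of the points $\ell_i(t)$. If $b<a$, then (12) and (13) give $f_t(a)\le cf_t(b)$. If $b\ge a$, then Lemmas 4 and 5 give $\sum_i|a-x_i|\le c\sum_i|b-x_i|$. Replacing each $x_i$ by $\ell_i(t)$ adds the same nonnegative amount to both sums, so again $f_t(a)\le cf_t(b)$. Now apply (1). □

### 4.5 The MIXED algorithm

The MIXED algorithm makes one random choice at time 0. With probability $1/8$ it runs FRONTIER. Otherwise it copies an input chosen uniformly at random. The analysis shows that FRONTIER is nearly optimal whenever copying is close to its worst case.

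**THEOREM 2.** MIXED *is $15/8$-competitive.*

PROOF. Fix $t$. For real $x$, let $\pi(x)$ be the fraction of inputs with $\ell_i(t)>x$, and let $\omega=\min\{\pi,1-\pi\}$. Then $f_t^*=\int\omega$. The expected value of $f_t$ at the last boundary of a random input is
$$\int2\pi(1-\pi)=2f_t^*-2\int\omega^2. \tag{15}$$
Let $a$ be the last boundary of FRONTIER. It suffices to prove
$$f_t(a)\le f_t^*+14\int\omega^2. \tag{16}$$
Indeed, weighting (15) by $7/8$ and (16) by $1/8$ cancels the last terms and leaves $\frac{15}8f_t^*$. Let $b$ be a median of the points $\ell_i(t)$. The case $b=a$ is trivial.

*Case 1: $b<a$.* Let $u$ be the mean of $\omega$ on $(b,a)$, and let $v$ be its mean on $(b-(a-b)/z,\,b)$. The left side of (13) equals $1-u-v$, so $u+v\ge(1-z)/2$. We have $f_t(a)-f_t^*=(a-b)(1-2u)$, and Cauchy–Schwarz gives $\int\omega^2\ge(a-b)(u^2+v^2/z)$. Using $14u^2\ge5u-\frac{25}{56}$ and $14v^2/z\ge7v-\frac{7z}8$, we obtain
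$$14\Big(u^2+\frac{v^2}z\Big)\ge\frac{7(1-z)}2-\frac{25}{56}-\frac{7z}8-2u>1-2u .$$

*Case 2: $b>a$.* Move the origin to $a$, so that the current run has $q=2\pi$ on $[0,\infty)$. Let $y=\min\{x\ge0:\pi(x)\le0.4\}$. Then $y\ge b$ and $f_t(a)-f_t^*=\int_0^y(2\pi-1)^+$. For $0.4<\pi\le1$ we claim that
$$(2\pi-1)^+\le14\omega^2+\frac{(1+z)\min\{1,\,2\pi-0.8\}-1}z .$$
For $\pi\ge0.9$ the fraction equals 1. For $\pi\le0.5$ we have $14\omega^2\ge2.24>1/z$. In between, the claim reads $14\omega^2-\frac2z\omega+\frac{1+z}{5z}\ge0$, and this quadratic has negative discriminant. By (9), the integral of the fraction over $[0,y]$ is at most zero. This gives (16). □

## 5. LOWER BOUNDS

Both lower bounds use inputs that report nothing after a small time $\delta$. Placing a single boundary at a median of the points $\ell_i(\delta)$, and using (1), gives
$$\mathrm{OPT}\le m(f_\delta^*+\delta^2),\qquad C(A)\ge m(1-\delta)\min_{\delta\le t<1}f_\delta(\ell_A(t)). \tag{17}$$
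If a fixed pattern of reports with $f_\delta^*>0$ is scaled into $[0,\delta]$, then $f_\delta^*$ is proportional to $\delta$. The term $\delta^2$ is then negligible as $\delta\to0$.

### 5.1 Deterministic algorithms

**THEOREM 3.** *No deterministic online algorithm is $\rho$-competitive for any $\rho<c$.*

PROOF. Let $m=2n\ge4$. Choose $\beta\in(0,1)$ so that the points $G=\{1,\beta,\dots,\beta^{2n-1}\}$ have mean $1/2$, and put $\zeta=\beta^n$. The total distance to $G$ is $n$ from both 0 and 1, and it is $n(1-\zeta)/(1+\zeta)$ from a median. Let $c_n=(1+\zeta)/(1-\zeta)$ be the ratio of these two values.

As a function of $\zeta$, the mean $\frac1{2n}\sum_{i<2n}\zeta^{i/n}$ is increasing. It converges pointwise to $(1-\zeta^2)/(-2\ln\zeta)$, which is strictly increasing and equals $1/2$ at $z$. Hence $\zeta\to z$ and $c_n\to c$. Fix $n$ with $c_n>\rho$.

For $0\le\theta<1$, let $G_\theta$ be the multiset obtained from $G$ by raising all points below $\theta$ to $\theta$. We claim that
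$$\sum_{x\in G_\theta}(1-x)\ge c_n\min_y\sum_{x\in G_\theta}|y-x|. \tag{18}$$
Let $b$ be a median of $G$. For $\theta\le b$, raising the points lowers the total distances from 1 and from $b$ by the same amount, so (18) holds. For $\theta\ge b$, the point $\theta$ is a median, and (18) reads $2n\ge(c_n+1)\sum_{x\in G}(x-\theta)^+/(1-\theta)$. Each summand is nonincreasing in $\theta$, so this follows from the case $\theta=b$.

Now let the inputs report in cyclic order at the times $t_j=\sigma(\beta^{-j}-1)$, $j=1,\dots,N$, with $\sigma$ chosen so that $t_N=\delta$. At time $t_j$ the points $\ell_i$ are the image of $G_{\beta^j}$ under the affine map that sends $\beta^j$ to 0 and 1 to $t_j$. By (18),
$$f_{t_j}(y)\ge c_nf_{t_j}^*>0\qquad\text{for all }y\ge t_j .$$
Also, $f_{t_N}(0)/f_{t_N}^*\to c_n$ as $N\to\infty$. Fix $N$ so that this ratio exceeds $\rho$.

Let $\tau$ be the first positive boundary of the algorithm on this instance.

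- If $\tau\le\delta$, delete all reports after $\tau$. The algorithm still declares $\tau$. If no report remains, then $\mathrm{OPT}=0<C(A)$. Otherwise $f_\delta(\ell_A(t))\ge c_nf_\delta^*$ for all $t\ge\delta$.
- If $\tau>\delta$, keep the instance. Then $\ell_A(t)$ is always either 0 or larger than $t_N$.

Only $N$ nonempty patterns of reports can occur. In each, the ratio $f_\delta(\ell_A(t))/f^*_\delta$ for $t\ge\delta$ exceeds $\rho$ by a margin independent of $\delta$. For small $\delta$, (17) gives $C(A)>\rho\cdot\mathrm{OPT}$. □

### 5.2 Randomized algorithms

**THEOREM 4.** *No randomized online algorithm is $\rho$-competitive for any $\rho<4/3$, even for three inputs. For three inputs, the ratio $4/3$ is attained.*

PROOF. Measure time in units of $\delta/2$. In the first instance, the only report comes from $S_1$ at time 1. In the second, $S_2$ also reports at time 2. Let $a$ be the algorithm's last boundary strictly before time 2. Its distribution is the same in both instances. Put $p=\mathbb E\min\{a,1\}$.

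From time 2 on, $\ell_A$ equals $a$ or is at least 2. In the first instance, its total distance to $\{0,0,1\}$ is at least $1+\min\{a,1\}$, against an optimum of 1. In the second, its total distance to $\{0,1,2\}$ is at least $3-\min\{a,1\}$, against an optimum of 2. Since $\max\{1+p,(3-p)/2\}\ge4/3$, the bound follows from (17).

For three inputs, $\omega$ takes only the values 0 and $1/3$. By (15), copying a random input is then $4/3$-competitive. □

## 6. RELATED WORK

The problem and the distance come from [9], which treats the offline case. Segmentation aggregation is the analogue for intervals of clustering aggregation [5]. In that setting it is well known that a random input is a 2-approximation. Balancing a random input against a second algorithm, as in Section 4.5, is an idea of Ailon, Charikar and Newman [1].

The closest online results concern unrestricted clusterings. Mathieu, Sankur and Schudy [8] showed that the competitive ratio for minimizing disagreements in online correlation clustering is linear in the number of points. Davies, Moseley and Newman [3] gave a deterministic $O(1)$-competitive algorithm for weights that obey the triangle inequality, a class that includes clustering aggregation. Azgor et al. [2] maintain a $(1.21+\varepsilon)$-approximate consensus, using randomization and logarithmically many changes to the label of each point. These algorithms are not required to output intervals, so they do not solve Problem 1. For the same reason, our lower bounds are not claimed for their models.

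Online partitioning of a timeline also occurs in TCP acknowledgment, with a different objective. There the optimal ratios are 2 for deterministic algorithms [4] and $e/(e-1)$ for randomized ones [7]. Ensembles of change detectors have been combined through their scores [10], with detection quality as the goal. Our function $g$ can be read as a dual solution of a linear program over worst-case inputs, in the spirit of factor-revealing programs [6]. We know of no earlier competitive analysis of segmentation aggregation.

## 7. CONCLUDING REMARKS

For deterministic algorithms, declaring boundaries in real time costs a factor of exactly $2.6414\ldots$ in the worst case, and a constant-time test attains this factor. The worst inputs take turns reporting at geometrically growing intervals. For randomized algorithms we have only located the optimal ratio between $4/3$ and $15/8$. Its exact value remains open, as does the optimal ratio for the entropy distance of [9].
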